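\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title[Sharp limits of large-bandwidth clustering]{Sharp limits of large-bandwidth clustering for Mean Shift with radially symmetric, positive definite kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pal recently observed that mean shift (MS) can still find clusters at large bandwidths if its weights have a power-law singularity. We determine how far this can be taken by bounded kernels with a convex, decreasing profile, in the large-sample limit and in every dimension $d\ge2$. First, two equally weighted unit Gaussians whose means are $2a$ apart can be separated by some kernel at \emph{all} large bandwidths if and only if $a>a_d$, an explicit constant with $d-1<a_d^2<d+1$. Pal's Cauchy-type kernels reach this threshold. Second, we exhibit one strictly positive definite kernel with which MS recovers the modal clusters of \emph{every} smooth density along a set of bandwidths tending to infinity. This set has logarithmic density $2/(d+2)$, and we prove that no kernel achieves a larger one.
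\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean shift (MS) \cite{FH,CM} moves a point repeatedly to a weighted mean of the data, and puts two starting points in the same cluster when they have the same limit. For a kernel $k(\norm{x-y}^2/h^2)$ with profile $k$ and bandwidth $h$, a data point at distance $r$ has weight $g(r^2/h^2)$, where $g=-k'$. If $g(0)$ is finite, the weights flatten as $h\to\infty$ and the clusters merge.

Pal \cite{Pal} pointed out that positive definite kernels can avoid this. If $g(q)\sim Cq^{-p/2}$ at the origin, the normalized weights tend to $r^{-p}$, which still favours nearby points. In his experiments the Cauchy-type profiles $1/(1+q^\alpha)$ find clusters at ten times the data radius. He also proved that positive definiteness forces $p\le2$, and took this as a limit on how local the basins of attraction can be.

\subsection{Relevance of kernels without a power law}
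A radial kernel is strictly positive definite in every dimension exactly when its profile is non-constant and completely monotone, that is,
\begin{equation}\label{eq:cm}
k(q)=\int_{[0,\infty)}e^{-qu}\,d\mu(u)
\end{equation}
for a finite positive measure $\mu$ with $\mu((0,\infty))>0$ \cite{Sch,Wen}. The tail of $\mu$ is arbitrary, so the normalized weights need not have a limit as $h\to\infty$, and then there is no exponent $p$ to bound. This leaves two questions. Can such a kernel outperform all the power laws at every large bandwidth? If not, at how many large bandwidths can it cluster correctly?

\subsection{Summary of the main results}
Theorem \ref{thm:gauss} answers the first question for the model of Pal's synthetic experiment, two spherical Gaussians. We find the exact separation needed for success at all large bandwidths, and show that the Cauchy-type family is optimal. In the plane the means must be more than $3.170\ldots$ standard deviations apart. At or below this distance, every strictly positive definite kernel \eqref{eq:cm} returns a single cluster at arbitrarily large bandwidths. In dimension $d$ the threshold is about $2\sqrt d$ standard deviations, although the mixture is bimodal beyond $2$.

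Theorem \ref{thm:density} answers the second question. One explicit kernel finds the modal clusters of every smooth probability density function (pdf), however close they are, on a proportion $2/(d+2)$ of the large bandwidths, measured on the logarithmic scale. Thus positive definiteness does not limit the locality of the basins. It limits how often they can be local: the proportion $2/(d+2)$ cannot be increased.

\subsection{Comparison with earlier work: scope and limitations}
Convergence of the MS sequence is studied in \cite{Gh,Pal} for large bandwidths, and in \cite{YT} for all bandwidths and subanalytic kernels. Those theorems do not say which clusters are found. On the line, Hall, Minnotte and Zhang \cite[Theorem 2.1]{HMZ} proved that the density estimate is unimodal at large bandwidths if the kernel is compactly supported, strictly unimodal and concave near its mode. Consistency of MS as $h\to0$ is studied in \cite{AMP,AQ}, and we borrow their comparison of MS with an Euler scheme. Risk bounds for Gaussian clusters at a small fixed bandwidth are given in \cite{ACSW}. The closest results to ours are Lemmas 3--5 of \cite{Pal}, which concern the first iterate. We know of no earlier threshold for large-bandwidth clustering, and of no lower bound that covers all positive definite kernels.

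Our lower bounds use only that the profile is bounded, convex and decreasing. Both theorems concern MS run on the pdf itself, which is the limit of infinite sample size at a fixed bandwidth. Proposition \ref{prop:sample} transfers them to large samples with regularized weights. We do not treat unregularized singular weights on a fixed sample, where single data points can act as traps.

\subsection{How the paper is organized}
Section \ref{s:ms} describes the algorithm. Section \ref{s:steps} recalls the argument of \cite{Pal} and explains what replaces it. The theorems are stated in Section \ref{s:main}. Section \ref{s:tools} collects the tools, and Sections \ref{s:proof1} and \ref{s:proof2} contain the proofs. Section \ref{s:samples} returns to samples and experiments.

\section{Mathematical description of MS for a pdf}\label{s:ms}

Throughout, $d\ge2$. We call a profile $k:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is continuous, convex, and $C^1$ on $(0,\infty)$ with $g:=-k'>0$. By a \emph{completely monotone} profile we always mean a non-constant one, as in \eqref{eq:cm}. These are admissible. Since $g$ is non-increasing,
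\begin{equation}\label{eq:budget}
q\,g(q)\le\int_0^qg=k(0)-k(q)\le k(0).
\end{equation}
Write $\gamma_h(r):=g(r^2/h^2)$. For a bounded continuous pdf $f$ on $\R^d$, put
\[
W_h(x):=\int\gamma_h(\norm z)f(x+z)\,dz,\qquad V_h(x):=\int z\,\gamma_h(\norm z)f(x+z)\,dz .
\]
By \eqref{eq:budget} and $d\ge2$, the function $(1+\norm z)\gamma_h(\norm z)$ is integrable on the unit ball and bounded outside it. So $W_h>0$ and $V_h$ are finite and continuous. An \emph{MS sequence} is given by
\[
y_{l+1}=T_h(y_l),\qquad T_h(x):=x+\frac{V_h(x)}{W_h(x)} .
\]
Up to normalization, the expected kernel density estimate is $F_h(x):=\int k(\norm z^2/h^2)f(x+z)\,dz$, and $\nabla F_h=2h^{-2}V_h$. The next lemma is the usual ascent argument \cite{CM}.

\begin{lemma}[\textbf{Ascent}]\label{lem:ascent}
We have $F_h(T_hx)-F_h(x)\ge h^{-2}W_h(x)\norm{T_hx-x}^2$. Every MS sequence is bounded and accumulates only at zeros of $V_h$. It converges if there are finitely many such zeros.
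\end{lemma}

\begin{proof}
With $m=T_hx-x$, convexity gives
\[
k(\norm{z-m}^2/h^2)-k(\norm z^2/h^2)\ge h^{-2}\gamma_h(\norm z)\,(2z\cdot m-\norm m^2).
\]
Integrating against $f(x+z)$ gives the inequality. Now $F_h>k(\infty)$ everywhere and $F_h\to k(\infty)$ at infinity, so the sequence is bounded. Hence $W_h(y_l)$ is bounded below, and the steps tend to $0$ because $F_h\le k(0)$. The set of accumulation points is therefore connected and consists of zeros of $V_h$.
\end{proof}

\section{Main steps in the large-bandwidth argument of \cite{Pal}}\label{s:steps}

Lemmas 3--5 of \cite{Pal} proceed as follows.

\step{Step 1:} Assume $g(q)\sim Cq^{-\beta}$ as $q\downarrow0$, with $\beta\ge0$.

\step{Step 2:} Deduce that the normalized weights converge to $r^{-2\beta}$ as $h\to\infty$.

\step{Step 3:} Use the bound $g(q)=O(1/q)$ to conclude that $\beta\le1$.

\medskip
Without Step 1, the weights at a single large bandwidth can be as local as we please. What survives is \eqref{eq:budget}, a constraint shared by all bandwidths. We use it in two ways. The first is the identity
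\begin{equation}\label{eq:average}
\int_{h_1}^\infty\gamma_h(r)\,\frac{2\,dh}{h^3}=\frac{k(0)-k(r^2/h_1^2)}{r^2},
\end{equation}
obtained by substituting $q=r^2/h^2$. The numerator increases with $r$, so \emph{on average} the weights are less local than $r^{-2}$. The second is Lemma \ref{lem:sun}, which bounds the proportion of bandwidths at which they are more local than $r^{-P}$.

\section{Statement of the main theorems}\label{s:main}

\begin{definition}[\textbf{Logarithmic density}]
The \emph{upper} and \emph{lower logarithmic densities} of a measurable set $\HH\subset(0,\infty)$ are the upper and lower limits of $\frac1{\log R}\int_{\HH\cap[1,R]}\frac{dh}h$ as $R\to\infty$. If they agree, their value is the \emph{logarithmic density} of $\HH$.
\end{definition}

For $a>0$, let $f_a$ be the pdf of $\frac12N(ae_1,I)+\frac12N(-ae_1,I)$.

\begin{definition}[\textbf{Collapse and separation}]
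MS \emph{collapses} at $h$ if all MS sequences converge to one point. It \emph{separates} $f_a$ at $h$ if all sequences started in $\{x_1>0\}$ converge to one point and all those started in $\{x_1<0\}$ converge to a different point.
\end{definition}

Let $a_d$ be the positive root of
\begin{equation}\label{eq:ad}
\int_0^1(1-\lambda a^2)\,e^{-\lambda a^2/2}\,(1-\lambda)^{d/2-1}\,d\lambda=0 .
\end{equation}
Lemma \ref{lem:riccati} shows that it exists, is unique, and satisfies $d-1<a_d^2<d+1$. For $d=2$ the equation reads $e^{a^2/2}=1+a^2$, so $a_2=1.585\ldots$

\begin{theorem}[\textbf{The resolution limit at large bandwidths}]\label{thm:gauss}
Let $f=f_a$. There is an admissible profile with which MS separates $f_a$ at all sufficiently large bandwidths if and only if $a>a_d$. More precisely:
\begin{enumerate}
\item[(a)] If $a>a_d$ and $\alpha>0$ is small enough, MS with the profile $1/(1+q^\alpha)$ separates $f_a$ at all sufficiently large $h$.
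\item[(b)] If $a\le a_d$, then for every admissible profile there are arbitrarily large $h$ at which the midpoint $0$ is a non-degenerate mode of $F_h$ and attracts a whole neighbourhood of itself. If $a<a_d$, these $h$ have positive lower logarithmic density.
\item[(c)] Suppose that $d=2$ and $a\le a_2$, or that $d$ is arbitrary and $a^2\le d/2+1$. Then for every completely monotone profile, MS collapses at arbitrarily large $h$.
\end{enumerate}
\end{theorem}

Call a pdf \emph{smooth} if it is $C^2$, is bounded together with its first two derivatives, and has a finite first moment. The \emph{modal cluster} of a non-degenerate mode $m$ is the set of points whose gradient ascent line tends to $m$.

\begin{definition}[\textbf{Consistency along a set of bandwidths}]
MS is \emph{consistent along} an unbounded set $\HH$ if the following holds for every smooth pdf, every non-degenerate mode $m$, and every $x$ in its modal cluster: the MS sequence from $x$ converges for all large $h\in\HH$, and its limit tends to $m$ as $h\to\infty$ in $\HH$.
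\end{definition}

\begin{theorem}[\textbf{The proportion of usable large bandwidths}]\label{thm:density}\leavevmode
\begin{enumerate}
\item[(a)] In every dimension $d\ge2$, MS with the completely monotone profile
\[
k_*(q):=\sum_{i\ge1}e^{-i}\exp\bigl(-e^{i^2}q/2\bigr)
\]
is consistent along a set of logarithmic density $2/(d+2)$.
\item[(b)] For every $K\ge2$ and $\varepsilon>0$ there is a compactly supported $C^\infty$ pdf with $K$ modal clusters, each of probability within $\varepsilon$ of $1/K$, such that for every admissible profile MS collapses on a set of bandwidths of lower logarithmic density at least $d/(d+2)-\varepsilon$.
\end{enumerate}
In particular, no admissible profile makes MS consistent along a set of upper logarithmic density greater than $2/(d+2)$.
\end{theorem}

Note that the kernel in (a) depends on neither the pdf nor the dimension, and that the pdf in (b) does not depend on the kernel.

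\section{Power-law weights and their connections to general profiles}\label{s:tools}

\subsection{Regular bandwidths}
For $P>2$, call $h$ \emph{$P$-regular} if $\gamma_h(r)\le r^{-P}\gamma_h(1)$ for all $0<r\le1$. The proof of the next lemma is F.~Riesz's rising sun argument \cite{Ri}.

\begin{lemma}[\textbf{Frequency of regular bandwidths}]\label{lem:sun}
For every admissible profile, the $P$-regular bandwidths have lower logarithmic density at least $1-2/P$.
\end{lemma}

\begin{proof}
The function $\Gamma(s):=\log g(e^{-2s})$ is continuous and non-decreasing, and $\Gamma(s)\le2s+\log k(0)$ by \eqref{eq:budget}. Put
\[
\Gamma^*(s):=\max_{v\ge0}\bigl(\Gamma(s+v)-Pv\bigr)=Ps+\max_{t\ge s}\bigl(\Gamma(t)-Pt\bigr).
\]
By the first expression, $\Gamma^*$ is non-decreasing and at most $2s+\log k(0)$. By the second, $\Gamma^*(s)-Ps$ is non-increasing, so $\Gamma^*$ is Lipschitz. The bandwidth $e^s$ fails to be regular exactly on the open set $O=\{\Gamma^*>\Gamma\}$. On $O$ the second maximum is locally constant, so $(\Gamma^*)'=P$ there. Thus
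$P\,|O\cap[0,S]|\le\Gamma^*(S)-\Gamma^*(0)\le2S+\log k(0)-\Gamma^*(0)$.
\end{proof}

\subsection{The field of two Gaussians}
Consider a non-zero weight $\gamma(r)=\int e^{-tr^2/2}\,d\nu(t)$, with $\nu$ a positive measure on $(0,\infty)$ and $\gamma(r)=O(1+r^{-2})$. Put $\lambda=t/(1+t)$ and let $\varphi$ be the standard Gaussian pdf. Completing the square gives
\[
\int z\,e^{-t\norm z^2/2}\varphi(x+z)\,dz=-x\,(1-\lambda)^{d/2+1}e^{-\lambda\norm x^2/2}.
\]
Let $\pi$ be the measure $(1-\lambda)^{d/2+1}d\nu$, written in the variable $\lambda\in(0,1)$, and set
\[
M(s):=\int e^{-\lambda s}\,d\pi(\lambda),\qquad E(r):=rM(r^2/2).
\]
Then the field $V(x)=\int z\gamma(\norm z)f_a(x+z)\,dz$ equals
\[
V(x)=-\tfrac12\sum_\pm(x\pm ae_1)\,M\bigl(\norm{x\pm ae_1}^2/2\bigr).
\]
As $M>0$, every zero of $V$ has the form $\xi e_1$ with $|\xi|<a$. On the axis, $V(\xi e_1)=v(\xi)e_1$, where
\begin{equation}\label{eq:axis}
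v(\xi)=\tfrac12\bigl(E(a-\xi)-E(a+\xi)\bigr),\qquad v'(0)=-E'(a).
\end{equation}

This applies to $\gamma_h$ when $k$ is completely monotone, with $\nu$ the image of $u\,d\mu(u)$ under $t=2u/h^2$. We then write $\pi_h,M_h,E_h,v_h$. It also applies to $r^{-2\beta}$ for $0<\beta\le1$, where $d\nu=c\,t^{\beta-1}dt$ and
\begin{equation}\label{eq:beta}
d\pi=c\,\lambda^{\beta-1}(1-\lambda)^{d/2-\beta}\,d\lambda\qquad(c=c(\beta)>0).
\end{equation}
For $\beta=1$, equation \eqref{eq:ad} says that $E'(a)=0$.

\begin{lemma}[\textbf{Shape of the power-law field}]\label{lem:riccati}
Let $\pi$ be given by \eqref{eq:beta} and put $Q(s):=-sM'(s)/M(s)$, so that $rE'(r)/E(r)=1-2Q(r^2/2)$.
\begin{enumerate}
\item[(i)] $Q'>0$ and $Q''<0$ on $[0,\infty)$, and $Q$ increases from $0$ to $\beta$.
\item[(ii)] If $0<r_-<r_+$ and $E(r_-)=E(r_+)$, then $E'(r_-)+E'(r_+)>0$.
\item[(iii)] For $\beta=1$, $E'$ has exactly one positive zero $a_d$, where it changes sign from positive to negative, and $d-1<a_d^2<d+1$.
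\end{enumerate}
\end{lemma}

\begin{proof}
(i) Integrating the $\lambda$-derivative of $e^{-\lambda s}\lambda^\beta(1-\lambda)^{d/2-\beta+1}$ over $(0,1)$ gives Kummer's equation $sM''+(s+d/2+1)M'+\beta M=0$. In terms of $Q$, this equation and its first two derivatives are
\begin{align}
sQ'&=Q(Q-d/2)+s(\beta-Q),\label{eq:r1}\\
sQ''&=Q'(2Q-d/2-1-s)+\beta-Q,\label{eq:r2}\\
sQ'''&=Q''(2Q-d/2-2-s)+2Q'(Q'-1).\label{eq:r3}
\end{align}
Under the probability measure proportional to $e^{-\lambda s}d\pi$, we have $Q=s\,\mathbb E\lambda$ and $Q'=\mathbb E\lambda-s\operatorname{Var}\lambda$. So $Q'<1$ everywhere, $Q(0)=0$, $Q'(0)>0$ and $Q''(0)=-2\operatorname{Var}\lambda<0$.

Since $\beta\le d/2$, \eqref{eq:r1} gives $s(\beta-Q)'\ge(Q-s)(\beta-Q)$, so $\beta-Q$ stays positive by Gronwall's inequality. At a first zero of $Q'$, \eqref{eq:r2} would give $Q''>0$, which is impossible. Hence $0<Q'<1$. At a first zero of $Q''$, \eqref{eq:r3} would give $Q'''<0$, which is also impossible. Finally, $Q'\to\beta-Q(\infty)$ by \eqref{eq:r1}, and this limit is $0$ because $Q$ is bounded.

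(ii) By (i), $q\mapsto1-2Q(q/2)$ is convex and strictly decreasing. Let $A-Bq$, with $B>0$, be its chord over $[r_-^2,r_+^2]$. Then
\[
0=\int_{r_-}^{r_+}\frac{E'}{E}\le A\log\frac{r_+}{r_-}-B\,\frac{r_+^2-r_-^2}2<(A-Br_-r_+)\log\frac{r_+}{r_-},
\]
since $w-1/w>2\log w$ for $w>1$. Therefore
\[
\frac{E'(r_-)}{E(r_-)}+\frac{E'(r_+)}{E(r_+)}=\frac{A-Br_-^2}{r_-}+\frac{A-Br_+^2}{r_+}=\frac{r_-+r_+}{r_-r_+}\,(A-Br_-r_+)>0 .
\]

(iii) By (i), $Q$ crosses $1/2$ exactly once, at $s=a_d^2/2$. There \eqref{eq:r1} reads $sQ'=(a_d^2+1-d)/4$, while (i) gives $0<sQ'<Q=1/2$.
\end{proof}

\section{Details of the proof of Theorem \ref{thm:gauss}}\label{s:proof1}

If $0$ attracts a neighbourhood of itself, MS does not separate $f_a$. So the first assertion follows from (a) and (b).

\subsection{Separation above the threshold: part (a)}
Let $a>a_d$ and $\beta=1-\alpha$. By Lemma \ref{lem:riccati}(iii) and continuity in $\beta$, we have $E'(a)<0$ for all small $\alpha$. Fix such an $\alpha$. The odd function $v$ of \eqref{eq:axis} then satisfies $v'(0)>0$ and $v(a)<0$. By Lemma \ref{lem:riccati}(ii), $v'<0$ at every zero in $(0,a)$. So $v$ has exactly three zeros in $[-a,a]$, all simple and interior.

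The profile $1/(1+q^\alpha)$ is completely monotone, being the composition of $1/(1+q)$ with the Bernstein function $q^\alpha$. Its weights satisfy
\[
\frac{\gamma_h(r)}{\alpha h^{2\beta}}=\frac{r^{-2\beta}}{(1+(r/h)^{2\alpha})^2}\ \uparrow\ r^{-2\beta}\qquad(h\to\infty).
\]
By dominated convergence, with the derivative falling on $f_a$, we get $v_h/(\alpha h^{2\beta})\to v$ in $C^1[-a,a]$. Thus for large $h$ the zeros of $V_h$ are exactly $0$ and $\pm m_he_1$, with $m_h>0$, and $v_h'(0)>0$. By Lemma \ref{lem:ascent}, every MS sequence converges to one of them.

Let $\bar y$ be the reflection of $y$ in $\{y_1=0\}$. If $x_1>0$, then
\[
W_h(x)\,e_1\cdot T_h(x)=\int_{y_1>0}y_1\bigl(\gamma_h(\norm{y-x})-\gamma_h(\norm{\bar y-x})\bigr)f_a(y)\,dy>0,
\]
because $\gamma_h$ is strictly decreasing. So a sequence started in $\{x_1>0\}$ stays there. The function $e_1\cdot V_h$ vanishes on $\{x_1=0\}$ and has positive $x_1$-derivative near $0$. Hence the first coordinate of the sequence increases while it is near $0$, and the limit cannot be $0$. The limit is therefore $m_he_1$. The other half-space is symmetric. \qed

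\subsection{Failure of every kernel at and below the threshold: part (b)}\leavevmode

\step{Step 1: Reduction to one sign.}
By symmetry, $V_h(0)=0$ and the Jacobian of $V_h$ at $0$ is diagonal, with entries
\[
D_i(h)=\int\gamma_h(\norm z)\,z_i\,\partial_if_a(z)\,dz .
\]
For $i\ge2$ we have $\partial_if_a=-z_if_a$, so $D_i(h)<0$. For every $i$,
\[
W_h(0)+D_i(h)=\int\gamma_h(\norm z)\,\partial_i(z_if_a)\,dz\ge0 .
\]
Indeed, $\gamma_h(\norm z)$ is a positive mixture of indicators of centred balls, and the integral of $\partial_i(z_if_a)$ over such a ball is non-negative by the divergence theorem. So if $D_1(h)<0$, then $0$ is a non-degenerate mode of $F_h$, and the Jacobian of $T_h$ at $0$ is diagonal with entries in $[0,1)$. In that case $0$ is attracting.

\step{Step 2: A single change of sign.}
Since $f_a(z)=c\,e^{-\norm z^2/2}\cosh(az_1)$,
\[
z_1\partial_1f_a=c\,e^{-\norm z^2/2}\sum_{j\ge0}\frac{a^{2j}(a^2-2j-1)}{(2j+1)!}\,z_1^{2j+2}.
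\]
Integrating over spheres gives
\[
D_1(h)=\int_0^\infty\gamma_h(r)\,\omega(r)\,dr,\qquad\omega(r)=r^{d+1}e^{-r^2/2}\sum_{j\ge0}c_jr^{2j},
\]
where $c_j$ has the sign of $a^2-2j-1$. Every non-zero term of $\sum_jc_jr^{2j+1-a^2}$ is strictly decreasing in $r$, and the sum tends to $-\infty$. So there is $r_0\ge0$ with $\omega>0$ on $(0,r_0)$ and $\omega<0$ on $(r_0,\infty)$. Moreover, \eqref{eq:axis} for the weight $r^{-2}$ and Lemma \ref{lem:riccati}(iii) give
\[
\int_0^\infty r^{-2}\omega(r)\,dr=-E'(a)\le0,
\]
with strict inequality if $a<a_d$.

\step{Step 3: Averaging over bandwidths.}
Fix any $h_1>0$. The function $\kappa(r)=k(0)-k(r^2/h_1^2)$ is non-negative, bounded and strictly increasing, so $(\kappa(r)-\kappa(r_0))\,\omega(r)<0$ for all positive $r\ne r_0$. By \eqref{eq:average} and Fubini's theorem,
\[
\int_{h_1}^\infty D_1(h)\,\frac{2\,dh}{h^3}=\int_0^\infty r^{-2}\kappa\,\omega\,dr<\kappa(r_0)\int_0^\infty r^{-2}\omega\,dr\le0 .
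\]
Hence $D_1(h)<0$ for some $h>h_1$.

\step{Step 4: Positive density when $a<a_d$.}
Choose $2<P<P'<3$ with $\int r^{-P'}\omega<0$. Let $\mathcal G$ be the set of non-increasing $\gamma\ge0$ on $(0,\infty)$ with $\gamma(1)=1$ and $\gamma(r)\le r^{-P}$ for $r\le1$. For $\gamma\in\mathcal G$ put $J_\gamma(s)=\int\gamma(re^{-s})\,\omega(r)\,dr$. We have
\[
\int_0^\infty\gamma(re^{-s})e^{-P's}\,ds=r^{-P'}\int_0^r\gamma(t)\,t^{P'-1}\,dt,
\]
and the last integral is finite, non-decreasing and non-constant in $r$. As in Step 3, it follows that $\int_0^\infty J_\gamma(s)e^{-P's}ds<0$. So $\{s\ge0:J_\gamma(s)<0\}$ has positive measure.

We claim that there is $L$ such that $|\{s\in[0,L]:J_\gamma(s)<0\}|\ge1/L$ for all $\gamma\in\mathcal G$. Otherwise, take a counterexample for each integer $L$. By Helly's selection theorem a subsequence converges pointwise to some $\gamma\in\mathcal G$, and the functions $J$ then converge pointwise by dominated convergence. Fatou's lemma makes $\{s\ge0:J_\gamma(s)<0\}$ a null set, a contradiction.

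Let $N=\{s:D_1(e^s)<0\}$. If $h=e^s$ is $P$-regular, then $\gamma_h/\gamma_h(1)\in\mathcal G$, so $|N\cap[s,s+L]|\ge1/L$. Integrating over $s\in[0,S]$ and using Lemma \ref{lem:sun} gives $L^2\,|N\cap[0,S+L]|\ge(1-2/P-o(1))S$. \qed

\subsection{Collapse: part (c)}
By \eqref{eq:axis} and Lemma \ref{lem:ascent}, it suffices to find arbitrarily large $h$ with
\begin{equation}\label{eq:goal}
E_h(a+a\tau)>E_h(a-a\tau)\qquad\text{for all }0<\tau<1 .
\end{equation}
We use the inequality $\log\frac{1+\tau}{1-\tau}>2\tau$ several times.

\step{The case $d=2$, $a\le a_2$.}
Here $a^2<3$. By Step 3 there are arbitrarily large $h$ with $E_h'(a)=-D_1(h)>0$. The difference of the two sides of \eqref{eq:goal} is $a\int\Psi(\lambda a^2)e^{-\lambda a^2/2}d\pi_h$, where
\[
\Psi(b)=e^{-b\tau^2/2}\bigl((1+\tau)e^{-b\tau}-(1-\tau)e^{b\tau}\bigr).
\]
We have $\Psi(1)>0$ and $\Psi'<0$. Also $\Psi''(b)=Ce^{-b\tau^2/2}\sinh(\tau(b_0-b))$ with $C>0$ and
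\[
2\tau b_0=\log\frac{1+\tau}{1-\tau}+2\log\frac{1+\tau/2}{1-\tau/2}>4\tau .
\]
Thus $\Psi''(s)\ge Ce^{-s\tau^2/2}\sinh(\tau(2-s))$. The Taylor remainder $\int_1^b(b-s)\Psi''(s)\,ds$ is therefore non-negative for $0\le b\le2$. It is also non-negative for $2<b\le3$: pair $s=2+w$ with $s=2-w$, and note that $(b-s)e^{-s\tau^2/2}$ decreases on $[1,b]$. Hence $\Psi(b)>|\Psi'(1)|(1-b)$ on $[0,3]$. So the difference exceeds $a|\Psi'(1)|E_h'(a)$, which is positive.

\step{The case $a^2\le d/2+1$.}
Put $\lambda_0=2/(d+2)$, so that $\int_0^1(\lambda-\lambda_0)(1-\lambda)^{d/2-1}d\lambda=0$. The substitution $t=2u/h^2$ shows that the averaged measure $\int_{h_1}^\infty\pi_h\,2h^{-3}dh$ has density
\[
\tfrac12(1-\lambda)^{d/2-1}\,\mu\bigl((th_1^2/2,\infty)\bigr),\qquad t=\frac{\lambda}{1-\lambda}.
\]
The last factor is non-increasing in $\lambda$, so $\lambda-\lambda_0$ has a non-positive integral against this measure. Hence $\int(\lambda-\lambda_0)\,d\pi_h\le0$ for some $h>h_1$, that is, $(\log M_h)'(0)\ge-\lambda_0$. Since $\log M_h$ is convex, the same bound holds on $[0,\infty)$. Therefore
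\[
\log\frac{E_h(a+a\tau)}{E_h(a-a\tau)}\ge\log\frac{1+\tau}{1-\tau}-2a^2\tau\lambda_0>2\tau(1-a^2\lambda_0)\ge0 .
\]
This proves \eqref{eq:goal} and completes the proof of Theorem \ref{thm:gauss}. \qed

\section{Details of the proof of Theorem \ref{thm:density}}\label{s:proof2}

\subsection{The example: part (a)}
Let $\HH$ be the set of $h$ such that, for some integer $j\ge1$,
\[
\sqrt j\ \le\ u:=j^2-2\log h\ \le\ \frac{4j}{d+2}-\sqrt j .
\]
In the variable $2\log h$, and for large $j$, this is an interval of length $4j/(d+2)-2\sqrt j$ inside $[(j-1)^2,j^2]$. The latter has length $2j-1$, so $\HH$ has logarithmic density $2/(d+2)$. All limits below are taken as $h\to\infty$ in $\HH$.

\step{Step 1: One narrow Gaussian dominates the gradient.}
Put $s_i=h^2e^{-i^2}$ and $c_i=e^{-i}(2\pi s_i)^{d/2}$. Let $S_i$ be the convolution of the smooth pdf $f$ with $N(0,s_iI)$. Then
\[
F_h=\sum_ic_iS_i,\qquad W_h=\frac{h^2}2\sum_i\frac{c_i}{s_i}S_i .
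\]
Set $G_h=F_h/c_j$. We claim that $\nabla G_h\to\nabla f$ in $C^1$ on compact sets. Since $s_j=e^{-u}\to0$, this is true of $\nabla S_j$.

For $i>j$, the first two derivatives of $S_i$ are bounded by those of $f$, and $\sum_{i>j}c_i/c_j\le e^{-2j}$.

For $i<j$ we have $s_i\ge1$. Differentiating the Gaussian and using the first moment of $f$ gives $\norm{\nabla S_i}+\norm{\nabla^2S_i}\le Cs_i^{-d/2-1}$ on a given compact set. Moreover,
\[
\frac{c_i}{c_j}\,s_i^{-d/2-1}=\exp\Bigl(\frac{d+2}2\,u-(j-i)(j+i-1)\Bigr)\le e^{2-2\sqrt j},
\]
because $(j-i)(j+i-1)\ge2j-2$. There are fewer than $j$ such terms, so the claim follows.

\step{Step 2: The steps are small.}
We have $T_h(x)=x+\tau_h(x)\nabla G_h(x)$, where $\tau_h=c_j/\sum_ic_is_i^{-1}S_i$ is continuous and positive. Since $\tau_h\le s_j/S_j$, it tends to $0$ uniformly on compact subsets of $\{f>0\}$.

\step{Step 3: Convergence near a mode.}
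Let $m$ be a non-degenerate mode. By Step 1 there are $\delta,c,C>0$ such that $f>0$ and $-CI\preceq\nabla^2G_h\preceq-cI$ on the closed ball $\bar B(m,3\delta)$ for large $h$, and $G_h$ has a critical point $m_h\to m$. Once $\norm{m_h-m}<\delta$ and $C\tau_h\le1$ on that ball,
\[
\norm{T_hy-m_h}\le(1-c\,\tau_h(y))\norm{y-m_h}\qquad\text{for }y\in\bar B(m_h,2\delta).
\]
So every MS sequence that enters $B(m,\delta)$ converges to $m_h$.

\step{Step 4: Following the gradient line.}
This is the Euler scheme comparison, as in \cite{AMP,AQ}. Let $x(t)$ be a gradient ascent line of $f$ tending to $m$, and let $y_0=x(0)$. Choose $t_*$ with $\norm{x(t)-m}<\delta/2$ for $t\ge t_*$. The zeros of $f$ are critical points, so $f(x(0))>0$, and the closure of the line has a compact neighbourhood $U\subset\{f>0\}$.

Put $t_l=\sum_{i<l}\tau_h(y_i)$ and $\Delta_l=\norm{y_l-x(t_l)}$, and let $L$ be a Lipschitz constant of $\nabla f$. While $y_l\in U$, Steps 1 and 2 give
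\[
\Delta_{l+1}\le(1+L\tau_h(y_l))\,\Delta_l+\epsilon_h\tau_h(y_l),\qquad\epsilon_h\to0,
\]
and so $\Delta_l\le\epsilon_ht_le^{Lt_l}$. For large $h$, the sequence therefore stays in $U$ until $t_l$ first exceeds $t_*$. This does happen, because $\min_U\tau_h>0$. At that step $y_l\in B(m,\delta)$, and Step 3 finishes the proof. \qed

\subsection{The lower bound: part (b)}
Fix $P\in(2,d+2)$ with $2/P\le2/(d+2)+\varepsilon$. By Lemma \ref{lem:sun}, it suffices to construct a pdf on which MS collapses at every $P$-regular bandwidth of every admissible profile. The pdf depends on a small parameter $\eta$. The constants $C$ below are independent of $\eta$, $k$ and $h$.

\step{Step 1: The pdf.}
Let $\Omega$ be the closed ball of radius $1/2$ about $0$. Let $\rho(x)=\phi_0(\norm x)$ be the pdf supported in $\Omega$ and proportional to $\exp(-1/(1-4\norm x^2))$ inside it. Choose radii $r_1<\dots<r_{K-1}$ that cut $\Omega$ into $K$ pieces of equal $\rho$-probability. Take $\chi\in C_c^\infty(-1,1)$ such that $\chi'-1$ has exactly two zeros, both simple, and set
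\[
\phi(r)=\phi_0(r)+\eta\sum_i|\phi_0'(r_i)|\,\chi\Bigl(\frac{r-r_i}\eta\Bigr).
\]
As $\eta\to0$, $\phi'(r_i+\eta w)/|\phi_0'(r_i)|\to\chi'(w)-1$ in $C^1[-1,1]$. So for small $\eta$, the only critical points of $\phi$ in $(0,1/2)$ are a non-degenerate minimum $r_i^-$ and a non-degenerate maximum $r_i^+>r_i^-$ in each interval $(r_i-\eta,r_i+\eta)$.

Let $0\le\zeta\le1$ be smooth, supported in these intervals, and equal to $1$ near every $r_i^\pm$. Choose $\theta\in(0,\eta)$ so small that $\theta|\zeta'|\le|\phi'|/2$, and put
\[
\tilde f(x)=\phi(\norm x)+\theta\,\zeta(\norm x)\,\frac{x_1}{\norm x},\qquad f=\tilde f\Big/\!\int\tilde f .
\]
The difference $\psi=\tilde f-\rho$ is supported in $K-1$ shells of width $2\eta$, with $|\psi|\le C\eta$ and $\norm{\nabla\psi}\le C$. In particular, $f$ is a $C^\infty$ pdf for small $\eta$.

The radial derivative of $\tilde f$ has the sign of $\phi'$. Along a gradient line of $\tilde f$, the quantity $w=x_1/\norm x$ obeys $\dot w=\theta\zeta(\norm x)\norm x^{-2}(1-w^2)$. Hence $0$ and the points $r_i^+e_1$ are non-degenerate modes. Up to null sets, their clusters are the ball $\{\norm x<r_1^-\}$ and the shells $\{r_i^-<\norm x<r_{i+1}^-\}$, where $r_K^-:=1/2$. Each has probability $1/K+O(\eta)$.

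\step{Step 2: All stationary points are near the origin.}
Let $h$ be $P$-regular and $\gamma=\gamma_h/\gamma_h(1)$, so that $1\le\gamma(r)\le r^{-P}$ on $(0,1]$. For a $C^\infty$ function $u$ supported in $\Omega$, define
\begin{equation}\label{eq:sym}
V[u](x):=\int_{\norm z\le1}z\,\gamma(\norm z)\,u(x+z)\,dz=\frac12\int_{\norm z\le1}z\,\gamma(\norm z)\bigl(u(x+z)-u(x-z)\bigr)dz .
\end{equation}
Since $T_h$ takes its values in $\Omega$, all zeros of $V_h$ lie in $\Omega$. Since $\Omega$ has diameter $1$, on $\Omega$ the field $V_h$ is a positive constant times $V[\rho]+V[\psi]$.

As $\rho$ is radially decreasing, $(x\cdot z)(\rho(x+z)-\rho(x-z))\le0$. So replacing $\gamma$ by $1$ in \eqref{eq:sym} can only increase $x\cdot V[\rho](x)$, and
\begin{equation}\label{eq:pull}
x\cdot V[\rho](x)\le x\cdot\int(y-x)\rho(y)\,dy=-\norm x^2\qquad(x\in\Omega).
\end{equation}
On the other hand, \eqref{eq:sym} gives
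\[
\norm{V[\psi](x)}\le\sigma(\eta):=C\int_{\norm z\le1}\norm z^{1-P}\min(\eta,\norm z)\,dz .
\]
Because $P<d+2$, the function $\norm z^{2-P}$ is integrable on the unit ball. So $\sigma(\eta)\to0$ by dominated convergence. By \eqref{eq:pull}, every zero of $V_h$ has norm at most $\sigma(\eta)$.

\step{Step 3: There is only one stationary point.}
Since $V[\rho](0)=0$, \eqref{eq:pull} gives $\xi\cdot DV[\rho](0)\xi\le-\norm\xi^2$ for all $\xi\in\R^d$. By \eqref{eq:sym}, the second derivatives of $V[\rho]$ are bounded by $C\int_{\norm z\le1}\norm z^{2-P}dz$. So there is $\delta\in(0,r_1/4)$, independent of $\eta$, $k$ and $h$, such that
\[
\xi\cdot DV[\rho](x)\xi\le-\tfrac12\norm\xi^2\qquad\text{for }\norm x\le\delta .
\]
For such $x$ and $\eta<r_1/4$, only $\norm z\ge r_1/2$ contributes to $V[\psi](x)$. Hence $\norm{DV[\psi](x)}\le C\norm{\nabla\psi}_{L^1}\le C\eta$.

Now fix $\eta$ so small that $C\eta<1/2$, that $\sigma(\eta)<\delta$, and that the cluster probabilities are within $\varepsilon$ of $1/K$. Then $F_h$ is strictly concave on $\bar B(0,\delta)$, which contains all its stationary points. So it has only one, and MS collapses by Lemma \ref{lem:ascent}.

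Finally, if MS is consistent along $\HH$, it cannot collapse on this pdf at large $h\in\HH$. So $\HH$ has upper logarithmic density at most $2/(d+2)+\varepsilon$, for every $\varepsilon>0$. \qed

\begin{remark}[\textbf{Clusters with disjoint supports}]
The valleys of the pdf above are shallow, but a similar bound holds for empty gaps. Take $2<P<d+1$, and obtain $\tilde f$ by cutting $\rho$ smoothly down to zero inside each of the thin shells. Its support then has $K$ components. Now $\psi$ is bounded and supported on a set of volume $O(\eta)$, and $\norm z^{1-P}$ is integrable on the unit ball. So again $V[\psi]\to0$ uniformly. By \eqref{eq:pull}, for small $\eta$ and every admissible profile, all MS sequences end up within $\varepsilon$ of the origin on a set of bandwidths of lower logarithmic density at least $1-2/P$. This number can be taken arbitrarily close to $(d-1)/(d+1)$.
\end{remark}

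\section{Consequences for samples and experiments}\label{s:samples}

\subsection{Large samples}
Singular weights are regularized in computations, as they are in \cite{Pal}. Let $X_1,X_2,\dots$ be independent with a bounded continuous pdf $f$. Let $\widehat T_n$ be the MS map of $X_1,\dots,X_n$ with weights $g(\max\{\norm{x-X_i}^2/h^2,\,n^{-1/3}\})$. Any one sample point may be left out, as in the exclude-self rule of \cite{Pal}.

\begin{proposition}[\textbf{Transfer to samples}]\label{prop:sample}
Fix an admissible profile and $h>0$. Let $m$ be a strict local maximum and an isolated stationary point of $F_h$. Let $A$ be a compact set of points whose MS sequences converge to $m$. Then, almost surely,
\[
\lim_{n\to\infty}\ \sup_{x\in A}\ \limsup_{l\to\infty}\norm{\widehat T_n^{\,l}(x)-m}=0 .
\]
\end{proposition}

\begin{proof}
Balls and their intersections with half-spaces form a class of finite Vapnik--Chervonenkis dimension. So, almost surely, their empirical and true probabilities differ by $O(\sqrt{\log n/n})$, uniformly over the class \cite{VC}. By \eqref{eq:budget}, the regularized weight is a mixture of indicators of balls, of total mass $O(n^{1/3})$. On $\norm z\le n^{1/12}$, its product with a coordinate of $z$ is a signed mixture of indicators from the class, of total mass $O(n^{5/12})$. Outside that ball the product is $O(n^{-1/12})$, again by \eqref{eq:budget}. Leaving out one point changes the empirical averages by $O(n^{-2/3})$. The regularization changes $W_h$ and $V_h$ by $o(1)$ uniformly, since $\gamma_h(\norm z)$ is locally integrable. Hence, almost surely, $\widehat T_n\to T_h$ uniformly on compact sets.

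Take a closed ball $U$ about $m$ in which $m$ is the only stationary point and the only maximizer of $F_h$. The compact neighbourhoods $U_c=\{y\in U:F_h(y)\ge F_h(m)-c\}$ shrink to $m$ as $c\downarrow0$. For small $c$, continuity and Lemma \ref{lem:ascent} give $T_h(U_c)\subset\operatorname{int}U_c$. By compactness, $T_h^l(A)\subset\operatorname{int}U_c$ for some $l$. Both inclusions hold for $\widehat T_n$ once $n$ is large.
\end{proof}

All the attracting points in Theorems \ref{thm:gauss} and \ref{thm:density} satisfy the hypothesis on $m$. So, at each bandwidth in question, the successes and failures proved above occur in large samples, once endpoints are merged at a small fixed tolerance.

\subsection{The Laplace kernel}
In the synthetic experiment of \cite{Pal}, the Laplace profile $e^{-\sqrt q}$ also finds both Gaussian clusters at ten times the data radius. For the pdf $f_a$ this cannot persist as $h$ grows. The weights are proportional to $r^{-1}e^{-r/h}$, which increases to the power law with $\beta=1/2$. For that power law $Q<1/2$, so $E'>0$ and $v'<0$ everywhere. As in the proof of Theorem \ref{thm:gauss}(a), it follows that $v_h'<0$ on $[-a,a]$ for large $h$. Thus the Laplace kernel collapses on $f_a$ at all sufficiently large bandwidths, however large $a$ is, whereas a Cauchy-type kernel with small $\alpha$ separates $f_a$ whenever any admissible kernel can do so at all large bandwidths.

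\begin{thebibliography}{99}
\bibitem{Gh} Y. Aliyari Ghassabeh, \emph{A sufficient condition for the convergence of the mean shift algorithm with Gaussian kernel}, J. Multivariate Anal. 135 (2015), 1--10.
\bibitem{AMP} E. Arias-Castro, D. Mason and B. Pelletier, \emph{On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm}, J. Mach. Learn. Res. 17 (2016), with errata.
\bibitem{AQ} E. Arias-Castro and W. Qiao, \emph{Clustering by hill-climbing: consistency results}, arXiv:2202.09023.
\bibitem{ACSW} M. Azizyan, Y.-C. Chen, A. Singh and L. Wasserman, \emph{Risk bounds for mode clustering}, arXiv:1505.00482.
\bibitem{CM} D. Comaniciu and P. Meer, \emph{Mean shift: a robust approach toward feature space analysis}, IEEE Trans. Pattern Anal. Mach. Intell. 24 (2002), 603--619.
\bibitem{FH} K. Fukunaga and L. Hostetler, \emph{The estimation of the gradient of a density function, with applications in pattern recognition}, IEEE Trans. Inform. Theory 21 (1975), 32--40.
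\bibitem{HMZ} P. Hall, M. C. Minnotte and C. Zhang, \emph{Bump hunting with non-Gaussian kernels}, Ann. Statist. 32 (2004), 2124--2141.
\bibitem{Pal} S. Pal, \emph{Convergence and clustering analysis for Mean Shift with radially symmetric, positive definite kernels}, arXiv:2506.19837.
\bibitem{Ri} F. Riesz, \emph{Sur un th\'eor\`eme de maximum de MM. Hardy et Littlewood}, J. London Math. Soc. 7 (1932), 10--13.
\bibitem{Sch} I. J. Schoenberg, \emph{Metric spaces and completely monotone functions}, Ann. of Math. 39 (1938), 811--841.
\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis, \emph{On the uniform convergence of relative frequencies of events to their probabilities}, Theory Probab. Appl. 16 (1971), 264--280.
\bibitem{Wen} H. Wendland, \emph{Scattered Data Approximation}, Cambridge University Press, 2005.
\bibitem{YT} R. Yamasaki and T. Tanaka, \emph{Convergence analysis of mean shift}, arXiv:2305.08463.
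\end{thebibliography}

\end{document}
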